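# Playing a Hated Song on Purpose: Minimax Regret of Music Streaming Recommendation When Skips Restore Attention

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A listener skips a song only if she dislikes it and is paying attention, and her attention fades until her next skip. A recommender that makes few mistakes therefore loses its feedback. We ask whether it should ever play a song that it knows she hates, only to wake her up. Without such a song, we determine the minimax regret up to universal constants for every nonincreasing attention curve. It is attained by a dueling algorithm that needs no attention model. With such a song, we determine the minimax regret for every curve whose decay is nowhere faster than a fixed power below one. Suppose that attention is $j^{-\gamma}$ at the $j$-th song after a skip. In one session of $T$ songs with a fixed catalog, fading attention costs only a constant factor when $\gamma\le 1/2$. When $1/2<\gamma<1$, the hated song lowers the minimax regret from $\Theta(T^\gamma)$ to $\Theta(T^{(3\gamma-1)/(4\gamma-1)})$. When $\gamma>1$, the regret is linear with or without it.

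## CCS CONCEPTS

• **Information systems** → **Recommender systems**; • **Theory of computation** → **Online learning theory**.

## KEYWORDS

user attention, minimax regret, dueling bandit, streaming recommendation

## 1 INTRODUCTION

Music services play songs automatically, so a completed play may mean either that the user liked the song or that she was not listening. Zhang et al. [16] named this *user attention bias* and corrected it by reweighting rewards with a learned attention probability. In their simulator, which follows [10], attention decays until the user skips a song.

This mechanism has a consequence that reweighting does not address: attention depends on the recommendations. Poor songs cause skips, and skips keep the user attentive. Good songs let her drift away, after which it becomes hard to tell good songs from better ones.

We therefore ask: *is it ever worth playing a song that the user is known to dislike?* Such a *wake-up song* has the lowest possible reward, and the response to it says nothing about any other song. Its only use is to provoke a skip.

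In this paper, we answer the question by computing the minimax regret for true preferences with and without the wake-up song. Table 1 shows the answer for power-law attention. The upper bounds come from an approach that we call Wake-up and Skip Dueling (WSD). The lower bounds hold for all policies, including those that know the attention curve exactly.

**Table 1: Order of the minimax regret in one session of $T$ steps with $K$ songs and attention $j^{-\gamma}$.**

| Decay | Without wake-up song | With wake-up song |
|---|---|---|
| $0\le\gamma\le 1/2$ | $\sqrt{KT}$ | $\sqrt{KT}$ |
| $1/2<\gamma<1$ | $K(T/K)^{\gamma}$ | $K(T/K)^{(3\gamma-1)/(4\gamma-1)}$ |
| $\gamma=1$ | $T\ln K/\ln T$ | $K^{1/3}T^{2/3}$, up to logarithms |
| $\gamma>1$ | $T$ | $T$ |

## 2 RELATED WORK

**User attention in music recommendation** has been handled by decay models [10], by keeping only the first few plays after a skip [12], and by learned attention predictors [7, 16]. The NDB algorithm [16] has an $O(T^{3/4})$ regret bound for a surrogate loss built from modified rewards. These works estimate attention in order to clean the labels. We know of no regret analysis that treats attention as something the policy can restore.

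**Bandits with scaled or missing feedback** are the closest theoretical models. Lykouris et al. [11] multiply all arm means by a hidden adversarial factor and weight the regret by the same factor, so unattended steps would cost nothing. Guinet et al. [9] study censoring whose probability depends on the chosen action. In [5], payoffs depend on the time since an arm was last played. The best first-order bound for ordinary bandits, $O(\sqrt{KL^*}+K)$ when the best arm has loss $L^*$, is due to M. Zhang [15], and we use it as a subroutine.

**Dueling bandits** can be solved by playing two bandit algorithms against each other [2]. Saha and Gaillard [13] analyzed this reduction with Tsallis-INF [17], and Step 1 of our Appendix A.1 is their argument at a stopping time. Canceling an unknown baseline rate by conditioning on an event is Cox's idea [6], used for bandits in [14]. Repeating an offer until an event occurs appears in [1]. Our change of measure follows [3, 8].

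## 3 PROBLEM FORMULATION

### 3.1 Streaming Recommendation with Fading Attention

We use the user model of [16] without contexts.

**Sessions.** There are $N$ sessions of $B$ steps each, and $T=NB$.

**Songs.** The catalog is $[K]=\{1,\dots,K\}$, where $2\le K\le T$. Each play of song $a$ is disliked independently with an unknown probability $\mu_a\in[0,1]$. Let $\mu^*=\min_a\mu_a$.

**Attention.** The *age* of a step is 1 if it opens a session or follows a skip. Otherwise it is the previous age plus one. At age $j$ the user is attentive, independently, with probability $p_j$. The *attention curve* satisfies $1=p_1\ge p_2\ge\cdots\ge0$.

**Feedback.** A song is skipped exactly when it is disliked and the user is attentive, which has probability $p_j\mu_a$. The policy observes only skips.

**Regret.** As in [16], the goal is true preference, whether or not the user is attentive. If $a_t$ is the song at step $t$, then
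$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T(\mu_{a_t}-\mu^*).$$

### 3.2 The Wake-up Song

The wake-up song is an extra action $0$ with known $\mu_0=1$. Let $V$ and $V^{\rm w}$ be the minimax regrets over $\mu\in[0,1]^K$ without and with this action. Policies may know $p,K,B,N$. Clearly $V^{\rm w}\le V$.

For $\beta\in[0,1)$, a curve is *$\beta$-regular* if $j^\beta p_j$ is nondecreasing. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless a dependence is stated. Table 2 defines the quantities in our bounds.

**Table 2: Notation.**

| Symbol | Definition |
|---|---|
| $M(x)$ | Expected time of the first skip, capped at $T$, when every song has dislike probability $x$ |
| $\varphi(x)$ | $x\min\{T,\sqrt{KT\,M(x)}\}$ |
| $P_n$ | $p_1+\dots+p_n$ |
| $A_n$ | $\max_{j\le n}p_jP_j$, which is at least 1 |
| $f(n)$ | $\min\{T,\sqrt{KTn}\}/P_n$ |
| $g(n)$ | $\big(KT^2/(P_nA_n)\big)^{1/3}$ |
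| $\Psi$ | $\max_{n\le B}\min\{f(n),g(n)\}$, which is at least $\sqrt{KT}$ |

Informally, a catalog with dislike probabilities near $1/P_n$ produces silences of about $n$ songs. On that catalog, $f(n)$ is the cost of learning from natural skips, and $g(n)$ is the cost of learning with provoked skips.

## 4 WSD: THE PROPOSED APPROACH

### 4.1 Approach Overview

WSD has two components. *Skip dueling* extracts one comparison from each natural skip. *Probing* uses the wake-up song to keep the age low. It either commits to a song or finds that the catalog causes enough skips for dueling.

### 4.2 Skip Dueling

Skip Dueling (SD) maintains a left and a right learner. In duel $k$ they independently draw catalog songs $a_k$ and $b_k$. At each step a fair coin selects a side, and that side's song is played. The duel lasts until a skip, across sessions if necessary. The skipped side receives loss 1 and the other side receives loss 0.

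At whatever age the skip occurs, the left side loses with probability
$$Q(a_k,b_k),\qquad Q(a,b):=\frac{\mu_a}{\mu_a+\mu_b},$$
where $0/0:=1/2$. The attention probability cancels.

Both learners run Tsallis-INF. The left learner, with losses $\ell_k$, draws $a_k$ from
$$q_k=\arg\min_{q}\Big\{\Big\langle q,\sum_{i<k}z_i\Big\rangle-2\sqrt k\sum_a\sqrt{q(a)}\Big\},\qquad z_k(a)=\frac{\ell_k\mathbf 1\{a_k=a\}}{q_k(a)},\tag{1}$$
where $q$ ranges over distributions on $[K]$. The right learner is symmetric. SD needs to know only $K$.

**Theorem 4.1 (Regret of Skip Dueling).** *For every attention curve and every $\mu$, SD started at any step of age 1 incurs regret $\lesssim\max_{x\in[\mu^*,1]}\varphi(x)$ up to time $T$.*

### 4.3 Probing with the Wake-up Song

Let $\mathcal B$ be the horizon-free algorithm of [15, Theorem 3.1]. On i.i.d. losses in $[0,1]$ with smallest mean $y$, its expected regret after any number $t$ of rounds is
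$$O\big(\sqrt{Kyt}+K\big).\tag{2}$$

**Algorithm 1: Wake-up and Skip Dueling (WSD)**

INPUT: $p,K,B,N$.

1. If $f(n)\le\Psi$ for all $n\le B$, run SD throughout.
2. Otherwise let $n$ be the least index with $f(n)>\Psi$. Choose $C\le n$ with $p_CP_C=A_n$, and set
$$\varepsilon=1/P_n,\qquad U=\big\lceil \varepsilon KT^2/(p_C\Psi^2)\big\rceil,\qquad u=p_CU.$$
3. Repeat the following until $U$ probes have been made or the total reported loss exceeds $2\varepsilon u$.
   - At age $j\le C$, make a *probe*: play the song proposed by $\mathcal B$. If it is skipped, report loss 1 to $\mathcal B$ with probability $p_C/p_j$. In all other cases report loss 0.
   - At age $j>C$, play the wake-up song.
4. If the total reported loss exceeds $2\varepsilon u$, play the wake-up song until the age is 1, and then run SD. Otherwise commit to the song of a uniformly random probe.

The random discarding in Step 3 makes $\mathcal B$ face an ordinary Bernoulli bandit with means $p_C\mu_a$.

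## 5 DISCUSSION

**Regret analysis.** We first settle the problem without the wake-up song. All proofs are in Appendix A.

**Theorem 5.1 (Without the Wake-up Song).** *For every attention curve,*
$$V\asymp\max_{x\in[0,1]}\varphi(x),$$
*and SD attains this rate. If $N\ge K$, then $V\asymp\sqrt{KT}\,\max_{n\le B}\sqrt n/P_n$.*

Our main result shows that the wake-up song adds one term inside a minimum.

**Theorem 5.2 (With the Wake-up Song).** *For every attention curve, $V^{\rm w}\gtrsim\Psi$. For every $\beta$-regular curve, with constants depending only on $\beta$,*
$$V\asymp\max_{n\le B}f(n),\qquad V^{\rm w}\asymp\max_{n\le B}\min\{f(n),g(n)\},$$
*and WSD attains the second rate.*

**Remark 1.** The cutoff heuristic of [12] ignores feedback after $C$ unskipped songs. WSD instead interrupts the user at that point, and it chooses $C$ to maximize $p_CP_C$. The first $C$ songs provide up to $P_C$ attentive plays in expectation, and waking the user afterwards takes about $1/p_C$ plays. The product therefore measures the attention gained per hated song.

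**Difference with existing bounds.** Applying [15] directly to the skips controls the attention-weighted regret. Dividing by $p_B$ gives a true regret bound of $O(\sqrt{KT}/p_B)$. For one session with $p_j=j^{-1/2}$ this bound is trivial, whereas SD achieves $O(\sqrt{KT})$. Paying for information is familiar from finite partial monitoring, where the only exponents strictly between 0 and 1 are $1/2$ and $2/3$ [4]. Here the costly action reveals nothing itself, and every exponent between $1/2$ and $2/3$ occurs.

## 6 CASE STUDIES

We apply the theorems to three questions. The answers are analytical, and we report no experiments.

### 6.1 RQ1: When Does the Wake-up Song Help?

**Corollary 6.1.** *Let $p_j=j^{-\gamma}$ and $\theta=T/K$, and let constants depend on $\gamma$. If $0\le\gamma\le1/2$, then $V\asymp V^{\rm w}\asymp\sqrt{KT}$. If $1/2<\gamma<1$, then*
$$V\asymp\sqrt{KT}\,\min\{B,\theta\}^{\gamma-1/2},\qquad V^{\rm w}\asymp\sqrt{KT}\,\min\{B,\theta^{1/(4\gamma-1)}\}^{\gamma-1/2}.$$
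*In the latter case, fix $c\ge1$, let $N=1$, and let $\theta$ be sufficiently large. Every policy with worst-case regret at most $cV^{\rm w}$ plays the wake-up song $\Omega_{c,\gamma}(V^{\rm w})$ times in expectation on some instance.*

For example, at $\gamma=3/4$ the single-session rate drops from $T^{3/4}$ to $T^{5/8}$. Every rate-optimal policy must then incur a constant fraction of its worst-case regret on purpose. With many sessions, the gain disappears once $N\gtrsim KB^{4\gamma-2}$, because session starts restore attention for free.

### 6.2 RQ2: How Large Can the Gain Be?

**Corollary 6.2.** *If $p_j=1/j$ and $N=1$, then $V\asymp T\ln K/\ln T$, while*
$$(KT^2)^{1/3}/\ln T\lesssim V^{\rm w}\lesssim(KT^2)^{1/3}\ln T.$$

### 6.3 RQ3: What Happens under Exponential Decay?

**Corollary 6.3.** *If $\sum_jp_j<\infty$ and $p_2<1$, then $V\asymp V^{\rm w}\asymp\min\{T,\sqrt{KTB}\}$, with constants depending on the curve. For $p_j=e^{-(j-1)/L}$ with $L\ge1$ and $N\ge K$, we have, with universal constants,*
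$$V\asymp\sqrt{KT}\,\big(1+\sqrt B/L\big).$$

Thus, under the kind of decay simulated in [16], inattention costs only a constant factor exactly when the attention span $L$ is at least of order $\sqrt B$.

## 7 CONCLUSION

When skips restore attention, a song known to be hated can reduce the minimax regret by a polynomial factor. For power laws in a long session, this happens exactly when $1/2<\gamma\le1$. Our model has no contexts. WSD, unlike SD, needs the attention curve and the horizon. Removing these restrictions and determining $V^{\rm w}$ for all irregular curves remain open.

## REFERENCES

[1] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. 2019. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research* 67.

[2] N. Ailon, Z. Karnin, and T. Joachims. 2014. Reducing dueling bandits to cardinal bandits. In *ICML*.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

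[4] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. 2014. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39.

[5] L. Cella and N. Cesa-Bianchi. 2020. Stochastic bandits with delay-dependent payoffs. In *AISTATS*.

[6] D. R. Cox. 1972. Regression models and life-tables. *Journal of the Royal Statistical Society B* 34.

[7] S. Dai, N. Shao, J. Zhu, X. Zhang, Z. Dong, J. Xu, Q. Dai, and J.-R. Wen. 2024. Modeling user attention in music recommendation. In *ICDE*.

[8] S. Gerchinovitz and T. Lattimore. 2016. Refined lower bounds for adversarial bandits. In *NeurIPS*.

[9] G. Guinet, S. Amin, and P. Jaillet. 2023. Effective dimension in bandit problems under censorship. arXiv:2302.06916.

[10] A. Kachkach. 2016. *Analyzing user behavior and sentiment in music streaming services.* Master's thesis, KTH.

[11] T. Lykouris, V. Mirrokni, and R. Paes Leme. 2020. Bandits with adversarial scaling. arXiv:2003.02287.

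[12] R. A. Permadi. 2018. *Improving recommender systems algorithms for personalized music video television by incorporating user consumption behaviour and multiple types of user feedback.* Master's thesis, TU Delft.

[13] A. Saha and P. Gaillard. 2022. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694.

[14] H. Wu and S. Wager. 2022. Partial likelihood Thompson sampling. In *UAI*.

[15] M. Zhang. 2026. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457.

[16] X. Zhang, S. Dai, J. Xu, Z. Dong, Q. Dai, and J.-R. Wen. 2022. Counteracting user attention bias in music streaming recommendation via reward modification. In *KDD*.

[17] J. Zimmert and Y. Seldin. 2021. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.

## A APPENDIX: DETAILED PROOFS

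Define
$$S_x(l)=\prod_{j\le l}(1-xp_j)\le e^{-xP_l},\qquad m(x)=\sum_{l=0}^{B-1}S_x(l),$$
with $P_0=0$. The function $M$ is nonincreasing. Conditioning on the first session gives
$$m(x)\le M(x)\le m(x)+S_x(B)M(x).\tag{3}$$
Since $1-e^{-y}\ge\min\{1,y\}/2$, it follows for $x>0$ that
$$M(x)\le 2m(x)/\min\{1,xP_B\}.\tag{4}$$

### A.1 Proof of Theorem 4.1

Let $\kappa$ be the number of duels started by time $T$, and let $\nu=\mathbb E\kappa$. Let $D_k$ be the length of duel $k$, truncated at the horizon. Put
$$x_k=(\mu_{a_k}+\mu_{b_k})/2,\qquad\rho(x)=1-\mu^*/x,\qquad\rho(0)=0.$$
Each step uses a fresh coin, so the regret equals $\mathbb E\sum_{k\le\kappa}(x_k-\mu^*)D_k$. Write $\Phi=\max_{x\in[\mu^*,1]}\varphi(x)$.

**Step 1: Relative regret of the duels.** If the last duel is unfinished, assign it a fictitious outcome with law $Q$. Then $\ell_k$ has mean $Q(a_k,b_k)$ given the pair and the past.

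We use the standard inequality for the update (1) (see [17], and [15, Section 3.3] for this form). For any nonnegative vectors $z_k$, any $n$ and any song $a$,
$$\sum_{k\le n}\langle q_k-e_a,z_k\rangle\le2\sqrt{K(n+1)}+\sum_{k\le n}\frac1{\sqrt k}\sum_bq_k(b)^{3/2}z_k(b)^2 .$$
Apply it with $n=\kappa$ and a best song $a^*$. The event $\{k\le\kappa\}$ is determined before the pair is drawn. The last inner sum has conditional mean at most $\sum_b\sqrt{q_k(b)}\le\sqrt K$. By Jensen's inequality,
$$\mathbb E\sum_{k\le\kappa}\big[Q(a_k,b_k)-Q(a^*,b_k)\big]\le5\sqrt{K\nu}.$$

Add the same bound for the right learner. The summands become
$$\big[\tfrac12-Q(a^*,a_k)\big]+\big[\tfrac12-Q(a^*,b_k)\big].$$
Both brackets are nonnegative. If $y=\max\{\mu_{a_k},\mu_{b_k}\}>0$, one of them equals $\frac{y-\mu^*}{2(y+\mu^*)}\ge\rho(y)/4\ge\rho(x_k)/4$. Hence
$$\mathbb E\sum_{k\le\kappa}\rho(x_k)\le40\sqrt{K\nu}.\tag{5}$$

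**Step 2: Lengths of the duels.** Let $\mathbb E_k$ condition on the past and on the pair of duel $k$, and write $x=x_k$. The duel starts at age 1. Suppose that $r$ steps remain in its session and that $T'$ steps follow that session. Let $\sigma$ be the time of the first skip in a fresh sequence of sessions with dislike probability $x$. Then
$$\mathbb E_kD_k=\sum_{l<r}S_x(l)+S_x(r)\,\mathbb E\min\{\sigma,T'\}\le2M(x).\tag{6}$$
In the other direction,
$$m(x)\le\sum_{l<r}S_x(l)+BS_x(r),\qquad M(x)\le\mathbb E\min\{\sigma,T'\}+T\Pr\{\sigma>T'\}.$$
Insert these into the right side of (3) and use $S_x(B)\le S_x(r)$. This gives
$$M(x_k)\le\mathbb E_k\big[D_k+B\mathbf 1_{F_k}+T\mathbf 1_{F'_k}\big].$$
Here $F_k$ is the event that the duel has no skip in its first session, and $F_k'$ is the event that it has none by time $T$. At most $N$ duels satisfy $F_k$, and at most one satisfies $F'_k$. Thus
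$$\mathbb E\sum_{k\le\kappa}M(x_k)\le3T.\tag{7}$$

**Step 3: Duels with $x_k\le2\mu^*$.** Their total regret is at most $\mu^*T$. For a second bound, define a random variable $X\in[\mu^*,1]$ by
$$\Pr\{X=x\}=\nu^{-1}\,\mathbb E\,\#\{k\le\kappa:x_k=x\}.$$
By (6), these duels have regret at most $4\mu^*\nu\,\mathbb E[\rho(X)M(X)]$. Since $\rho$ is nondecreasing and $M$ is nonincreasing, Chebyshev's association inequality bounds this by $4\mu^*\nu\,\mathbb E\rho(X)\,\mathbb EM(X)$. By (5), (7) and $\mathbb EM(X)\le M(\mu^*)$, that is at most
$$160\mu^*\sqrt{K\nu}\;\mathbb EM(X)\le160\mu^*\sqrt{3KT\,M(\mu^*)}.$$
The smaller of the two bounds is $\lesssim\varphi(\mu^*)\le\Phi$.

**Step 4: Duels with $x_k>2\mu^*$.** These exist only if $2\mu^*<1$. Let $h$ be their expected number. They have $\rho(x_k)>1/2$, so (5) gives $h\le80\sqrt{K\nu}$. By (7), $\nu-h\le3T/M(2\mu^*)$. Solving for $h$ gives
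$$h\lesssim h_0:=K+\sqrt{KT/M(2\mu^*)}.$$
Those with $KM(x_k)\ge T$ have $x_k=\varphi(x_k)/T\le\Phi/T$, so together they cost at most $\Phi$. Each of the others satisfies $KM(x_k)<T$ and $M(x_k)\le M(2\mu^*)$, and therefore
$$x_kM(x_k)\,h_0\le2x_k\sqrt{KT\,M(x_k)}\le2\Phi .$$
By (6), its conditional regret is at most $4\Phi/h_0$. Their total is at most $4\Phi h/h_0\lesssim\Phi$. □

### A.2 Proof of Theorem 5.1

**Lemma A.1.** *Fix $\varepsilon\in(0,1/2]$ and a policy, which may use the wake-up song. When all catalog songs have dislike probability $\varepsilon$, let $I$ be the expected number of skipped catalog songs and $W$ the expected number of wake-up plays. The worst-case regret $R$ of the policy satisfies*
$$R\ge W/2,\qquad R\ge\frac{\varepsilon T}{24}\min\{1,\sqrt{K/I}\}.$$

*Proof.* On this instance each wake-up play costs at least $1/2$, which gives the first bound.

Let $\delta=\frac16\min\{1,\sqrt{K/I}\}$. Let $\mathbb P_0$ be the law of the history on this instance, and let $\mathbb P_a$ be its law after lowering $\mu_a$ to $(1-\delta)\varepsilon$. For $y\le1/2$, the chi-square bound gives $\mathrm{kl}(y,(1-\delta)y)\le4\delta^2y$. The age is a function of the history, so the chain rule with $y=\varepsilon p_j$ yields
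$$\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le4\delta^2I\le K/9.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. Hence the expected number of plays of $a$ under $\mathbb P_a$, averaged over $a$, is at most $T/K+T/4\le3T/4$. Every other play costs at least $\delta\varepsilon$. □

**The general formula.** Theorem 4.1 gives the upper bound. Without the wake-up song, all policies generate the same skip process on the instance of Lemma A.1. Applying (7) to that instance gives $I\le3T/M(\varepsilon)$, so $V\gtrsim\varphi(\varepsilon)$ for $\varepsilon\le1/2$. For $x>1/2$ we have $\varphi(x)\le2\varphi(1/2)$.

**The closed form.** For $n\le B$ and $x=1/(2P_n)$, a union bound gives $S_x(n)\ge1/2$, so $M(x)\ge n/2$. Therefore, for every curve,
$$V\gtrsim\max_{n\le B}f(n).\tag{8}$$
Let $H=\max_{n\le B}n/P_n^2\ge1$. If $N\ge K$, the right side of (8) equals $\sqrt{KTH}$. It remains to show that $x^2M(x)\lesssim H$. If $xP_B\ge1$, then (4) gives
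$$M(x)\le2\sum_{l\ge0}e^{-x\sqrt{l/H}}\le2+4H/x^2.$$
If $xP_B<1$, it gives $x^2M(x)\le2Bx/P_B\le2H$. □

### A.3 Proof of Theorem 5.2: Lower Bound

Fix $n\le B$ and apply Lemma A.1 with $\varepsilon=1/(2P_n)$. We claim that every policy satisfies
$$I\le3T/n+2\varepsilon A_nW.\tag{9}$$

Divide time into *runs*, starting a new run at each step of age 1. At most $T/n$ runs have length at least $n$. At most $N\le T/n$ runs end without a skip. Let $I'$ be the expected number of catalog skips at ages at most $n$. Then $I\le I'+T/n$, and
$$I'\le\varepsilon\,\mathbb E\sum_{\text{runs}}P_{\min\{\text{length},\,n\}} .$$

The runs that have length at least $n$, end without a skip, or end in a catalog skip number at most $2T/n+I'$ in expectation. Each contributes at most $P_n$ to the sum.

Every other run ends in a skip of the wake-up song at some age $j<n$, and contributes $P_j$. Let $W_j$ be the expected number of wake-up plays at age $j$. The expected number of these runs is then $p_jW_j$. Hence
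$$I'\le\tfrac12(2T/n+I')+\varepsilon\sum_{j<n}P_jp_jW_j\le T/n+I'/2+\varepsilon A_nW,$$
which proves (9).

Since $W\le2R$, either $I\le6T/n$ or $I\le8\varepsilon A_nR$. Lemma A.1 now gives
$$R\gtrsim\min\Big\{\varepsilon T,\ \varepsilon\sqrt{KTn},\ (\varepsilon KT^2/A_n)^{1/3}\Big\}\gtrsim\min\{f(n),g(n)\}.$$
Maximizing over $n$ completes the proof. □

### A.4 Proof of Theorem 5.2: Upper Bounds

In this subsection constants may depend on $\beta$.

**Lemma A.2.** *A $\beta$-regular curve has the following properties.*

*(a) $jp_j\le P_j\le jp_j/(1-\beta)$.*

*(b) For $x\in(0,1]$, let $i\le B$ be the least index with $xP_i\ge1$, or $i=B$ if there is none. Then $\varphi(x)\lesssim f(i)$.*

*(c) From any age at most $C+1$, the expected number of wake-up plays needed to return to age 1 is $\lesssim1/p_C$.*

*Proof.* (a) Sum $p_j\le p_l\le p_j(j/l)^\beta$ over $l\le j$.

(b) Suppose that $xP_i\ge1$. Then $x\le2/P_i$: this is immediate for $i=1$, and otherwise follows from minimality and $P_i\le2P_{i-1}$. For $l\ge i$, part (a) and regularity give
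$$xP_l\ge lp_l/P_i\ge(1-\beta)(l/i)^{1-\beta}.$$
By (4), $M(x)\le2i+2\sum_{l\ge i}e^{-(1-\beta)(l/i)^{1-\beta}}\lesssim i$, so $\varphi(x)\lesssim f(i)$. If instead $xP_B<1$, then $M(x)\le2B/(xP_B)$, so $\varphi(x)\le\sqrt2f(B)$.

(c) Regularity gives $Cp_C\ge1$, and hence
$$p_{C+l}\ge p_C(1+l/C)^{-\beta}\ge p_C(1+lp_C)^{-\beta}.$$
More than $l$ plays are needed with probability at most $e^{-lp_{C+l}}$. Summing over $l\ge0$ gives at most $1+p_C^{-1}\int_0^\infty e^{-y(1+y)^{-\beta}}dy\lesssim1/p_C$. □

Part (b), Theorem 4.1 and (8) show that $V\asymp\max_{n\le B}f(n)$. They also bound the regret by $O(\Psi)$ when WSD runs SD throughout.

Otherwise let $n,C,\varepsilon,U,u$ be as in Algorithm 1. Since $f(n)>\Psi$, we have
$$g(n)\le\Psi<\varepsilon T,\qquad\varepsilon u\ge K(\varepsilon T/\Psi)^2\ge K.\tag{10}$$
Moreover $U\le T$, because $\Psi^2\ge KT$ and $\varepsilon/p_C\le1/A_n\le1$.

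As $f(1)\le\Psi$, we have $n\ge2$ and $f(n)\le\sqrt2f(n-1)\le\sqrt2\Psi$. Lemma A.2(b) therefore gives
$$\max_{x\ge\varepsilon}\varphi(x)\lesssim\Psi.\tag{11}$$

For the analysis, append imaginary sessions so that probing always finishes. Every step has nonnegative regret, so this can only increase the bound. We treat the sources of regret in turn.

**Wake-up plays.** Each spell of wake-up plays in Step 3 follows $C$ consecutive probes, and Step 4 adds at most one spell. By Lemma A.2(c), the expected number of wake-up plays is at most a constant times
$$\frac{U/C+1}{p_C}\le\frac{\varepsilon KT^2}{\Psi^2\,Cp_C^2}+\frac2{p_C}.$$
By Lemma A.2(a), $Cp_C^2\gtrsim A_n\ge1$. The first term is thus $\lesssim g(n)^3/\Psi^2\le\Psi$, and the second is $\lesssim\sqrt C\le\Psi$.

**Probes and commitment.** Let $\tau\le U$ be the number of probes. Let $Z_t$ be the total reported loss after $t$ probes, and let $\Lambda_t$ be the sum of the corresponding means $p_C\mu_a$. The process $G_t=\Lambda_t-p_C\mu^*t$ is nonnegative and nondecreasing. We claim that
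$$\mathbb EG_\tau\lesssim\sqrt{K\varepsilon u}.\tag{12}$$

Put $z=2\varepsilon u+1$, so that $Z_\tau\le z$. Put $t_0=\min\{U,\lceil2z/(p_C\mu^*)\rceil\}$, with $t_0=U$ if $\mu^*=0$. Let $\mathcal B$ continue on imaginary samples after $\tau$. By (2) and (10), $\mathbb EG_{t_0}\lesssim\sqrt{K\varepsilon u}$.

On the event $\tau>t_0$ we have $\Lambda_\tau\ge2z\ge2Z_\tau$. The process $\exp((1-e^{-1})\Lambda_t-Z_t)$ is a supermartingale starting at 1. On this event, its value at $\tau$ is at least $e^{\Lambda_\tau/8}\ge\Lambda_\tau/8$. Optional stopping gives $\mathbb E[\Lambda_\tau\mathbf 1\{\tau>t_0\}]\le8$. Hence $\mathbb EG_\tau\le\mathbb EG_{t_0}+8$, which proves (12).

The probes have regret $\mathbb EG_\tau/p_C\le T\,\mathbb EG_\tau/u$. If WSD commits, then $\tau=U$, and the chosen song has conditional mean gap $G_\tau/u$. By (12) and (10), probes and commitment together cost at most
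$$2T\,\mathbb EG_\tau/u\lesssim T\sqrt{K\varepsilon/u}\le\Psi.$$

**The final run of SD.** If $\mu^*\ge\varepsilon$, its regret is $\lesssim\Psi$ by Theorem 4.1 and (11).

Now let $\mu^*<\varepsilon$. Since $\varphi(x)\le\varepsilon T$ for $x\le\varepsilon$, the regret of SD, given that it starts, is $\lesssim\varepsilon T+\Psi\le2\varepsilon T$. It starts only if $Z_\tau>2\varepsilon u$. As $p_C\mu^*\tau\le\varepsilon u$, this requires
$$|Z_\tau-\Lambda_\tau|+G_\tau>\varepsilon u.$$
The martingale $Z_t-\Lambda_t$ satisfies $\mathbb E(Z_\tau-\Lambda_\tau)^2\le\mathbb E\Lambda_\tau=\mathbb EZ_\tau\le z$. By Markov's inequality, (12) and (10), SD starts with probability
$$\lesssim\sqrt{K/(\varepsilon u)}\le\Psi/(\varepsilon T).$$
Its expected regret is again $\lesssim\Psi$. □

### A.5 Proofs of the Corollaries

*Proof of Corollary 6.1.* The curve is $\gamma$-regular, and $P_n\asymp n^{1-\gamma}$. Hence
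$$f(n)\asymp K\min\{\theta,\sqrt{\theta n}\}\,n^{\gamma-1}.$$
If $\gamma\le1/2$, this is $\lesssim\sqrt{KT}\le\Psi$, which proves the first claim.

If $\gamma>1/2$, the displayed expression increases until $n=\theta$ and decreases afterwards. Also $A_n\asymp1$, so $g(n)\asymp K\theta^{2/3}n^{(\gamma-1)/3}$. This decreasing expression meets the first at $n_*=\theta^{1/(4\gamma-1)}\le\theta$. Theorem 5.2 gives both rates.

For the last claim, take $n=\lceil\lambda n_*\rceil$ with a constant $\lambda\ge1$, and let $\varepsilon=1/(2P_n)$. For large $\theta$ we have $n\le T$ and $R<\varepsilon T/24$. Lemma A.1 then forces
$$I\ge K\big(\varepsilon T/(24R)\big)^2\gtrsim\lambda^{2\gamma-2}\,T/n_*,$$
with a constant depending only on $c$ and $\gamma$. Since $2\gamma-2>-1$, we can fix $\lambda$ so large that $I\ge6T/n$. Now (9) gives $W\gtrsim T/(\varepsilon n)\asymp Tn_*^{-\gamma}\asymp V^{\rm w}$. □

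*Proof of Corollary 6.2.* Take $x=\ln K/(2P_T)\le1/2$. Then $S_x(T)\ge e^{-2xP_T}=1/K$, so $M(x)\ge T/K$ and $\varphi(x)=xT\asymp T\ln K/\ln T$.

For every $x\in[0,1]$, we have $S_x(l)\le(l+1)^{-x/2}$, and hence $M(x)\le2T^{1-x/2}$. If $x\ge4\ln K/\ln T$, it follows that $\varphi(x)\le\sqrt2\,xT^{1-x/8}\lesssim T/\ln T$. For smaller $x$, use $\varphi(x)\le xT$. Theorem 5.1 now determines $V$.

The lower bound on $V^{\rm w}$ follows from Theorem 5.2 with $n=T$, since $A_T=1$. For the upper bound, make $U=\lceil(KT^2)^{1/3}\rceil$ probes with $C=1$ and no early stopping, and commit to a uniformly random probe. A wake-up spell has expected length at most $\sum_{l<T}1/(l+1)=P_T$. By (2), the regret is
$$\lesssim U(1+P_T)+T\sqrt{K/U}\lesssim(KT^2)^{1/3}\ln T.\qquad\square$$

*Proof of Corollary 6.3.* By (4), $M(x)\le2B/x$, so $V\lesssim\min\{T,\sqrt{KTB}\}$.

For the lower bound, take $\varepsilon=1/2$ in Lemma A.1 and let $s=\prod_{j\ge2}(1-p_j)>0$. From the first catalog play of any run, the rest of the session has no skip with conditional probability at least $s/2$, whatever the policy does. This happens for at most one run per session. The expected number of runs containing a catalog play is therefore at most $2N/s$, and so $I\le2N/s$. Lemma A.1 gives
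$$V^{\rm w}\gtrsim\sqrt s\;T\min\{1,\sqrt{K/N}\}=\sqrt s\,\min\{T,\sqrt{KTB}\}.$$

For the exponential curve, $P_n\asymp\min\{n,L\}$, and the closed form in Theorem 5.1 gives the last claim. □
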